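\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}{\setminus}

\begin{document}

\title{A classification of the Fused Lasso penalties\\ whose paths never split}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the one-dimensional Fused Lasso Signal Approximator, coefficients that have fused stay fused as the penalty grows, so the solution path is a dendrogram. We determine which other penalties share this property. For a weighted graph it is equivalent to one inequality per edge, and a large connected graph that has it is essentially a chain, a cycle or a complete graph. Our main theorem extends the dichotomy to all symmetric submodular penalties. Such a penalty either has no bottleneck, up to a factor $\log^2n$, or it is exactly a one-dimensional Fused Lasso outside at most twenty coordinates. In particular, the best such substitute for the total variation of an $N\times N$ image is off by a factor of order $N$, up to logarithms. The penalty that ignores the positions of the pixels already achieves this.
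\end{abstract}

\section{Introduction}

The Fused Lasso of \citet{Tib05} supplements the $L_1$ penalty of the Lasso by a penalty on differences of coefficients. Let $G$ be a graph on $V=\{1,\dots,n\}$, $n\ge2$, with symmetric weights $w_{ij}$ that are positive on edges and zero elsewhere. The Fused Lasso Signal Approximator (FLSA) minimizes
\begin{equation}\label{eq:loss}
\frac12\sum_{i=1}^n(y_i-\beta_i)^2+\lambda_1\sum_{i=1}^n|\beta_i|+\lambda_2J(\beta),
\end{equation}
where $J$ is the total variation $\TV_G(\beta)=\sum_{i<j}w_{ij}|\beta_i-\beta_j|$.

For the unweighted chain, \citet{Hoe10} computes all solutions in $O(n\log n)$ operations and stores them in a binary tree. His algorithm rests on two facts from \citet{Fri07}. The solution for $\lambda_1>0$ is obtained from that for $\lambda_1=0$ by soft-thresholding, and fused coefficients never separate as $\lambda_2$ grows. On general graphs the second fact fails. Splits then have to be detected by maximum flows, which dominate the running time, and the path is no longer a hierarchical clustering. This raises two questions. On which graphs are there no splits? And can splits be avoided, for images say, by choosing a different penalty?

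Several sufficient conditions are known. \citet{Hoc11} treat the complete graph. \citet{TT11} cover difference matrices $D$ for which $DD^T$ is diagonally dominant. \citet{Bac11} gives a condition on submodular penalties, consisting of exponentially many inequalities, and verifies it for the chain and for functions of cardinality; \citet{Min20} applies it to nearly-isotonic regression. \citet{Ben18} show that splits occur even on weighted chains, and ask for conditions under which the path has linear length. \citet{Chi17} avoid splits with weights that depend on $y$, whereas our penalties are fixed in advance. A related question is when the path equals the gradient flow of $J$ (see \citet{Bur16} and \citet{Kir19}). Individual penalties, such as that of the grid, are known to split. We know of no earlier theorem that describes the penalties that do not.

In this article we show that there are only two mechanisms that prevent splits: the penalty is one-dimensional, or it has no bottleneck. Section \ref{sec:graph} treats weighted graphs. Section \ref{sec:general} contains the main result, Theorem \ref{thm:main}, which covers every seminorm that ignores constants and allows soft-thresholding. Section \ref{sec:concl} discusses the results, and all proofs are in the Supplement.

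\section{Fused Lasso Signal Approximator on a weighted graph}\label{sec:graph}

Write $\beta(\lambda)=P_\lambda y$ for the minimizer of \eqref{eq:loss} with $\lambda_1=0$ and $\lambda_2=\lambda$. We use a weak definition, which disregards exceptional data and coefficients that merely cross.

\begin{definition}
A penalty $J$ is \emph{split-free} if, for Lebesgue-almost every $y$, any two coefficients of $\beta(\lambda)$ that agree on an open interval of $\lambda$ also agree for all larger $\lambda$.
\end{definition}

\subsection{A condition on the edges}

\begin{thm}\label{thm:edge}
For $J=\TV_G$ the following are equivalent.
\begin{enumerate}
\item[(i)] For every edge $ij$,
\begin{equation}\label{eq:C}
\sum_{k\ne i,j}|w_{ik}-w_{jk}|\le 2w_{ij}.
\end{equation}
\item[(ii)] $P_{s+t}=P_tP_s$ for all $s,t\ge0$.
\item[(iii)] For every $y$ and every edge $ij$, if $\beta_i(\lambda^0)=\beta_j(\lambda^0)$ then $\beta_i(\lambda)=\beta_j(\lambda)$ for all $\lambda\ge\lambda^0$.
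\item[(iv)] $\TV_G$ is split-free.
\end{enumerate}
\end{thm}

Thus \eqref{eq:C} says exactly when the maximum flow problems of \citet{Hoe10} can be dropped for all data. The gradient flow of $J$ at time $t$ is $\lim_k(P_{t/k})^k$ (see \citet{Bre73}), so it also says exactly when the path and the total variation flow always coincide. Diagonal dominance is the stronger condition with $w_{ik}+w_{jk}$ in place of $|w_{ik}-w_{jk}|$.

For a chain with weights $a_1,\dots,a_{n-1}$, condition \eqref{eq:C} means that the sequence $0,a_1,\dots,a_{n-1},0$ is concave. We call this a \emph{concave chain}.

\subsection{The graphs without splits}

\begin{thm}\label{thm:graphs}
There are absolute constants $n_0$ and $C$ such that every connected weighted graph with $n\ge n_0$ vertices that satisfies \eqref{eq:C} is one of the following:
\begin{enumerate}
\item[(a)] a chain, possibly with a triangle attached at one or both ends;
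\item[(b)] a cycle with constant weights;
\item[(c)] a nearly complete graph: for some $c>0$, $\sum_k|w_{ik}-c|\le Cc$ for all $i$.
\end{enumerate}
\end{thm}

In case (c) every cut is within a factor $1+O(1/n)$ of that of the complete graph with weights $c$. The triangles in (a) do occur: give weight $1$ to the chain and $1/2$ to the triangles. Without weights the list is explicit.

\begin{cor}\label{cor:list}
For large $n$, the connected unweighted split-free graphs are exactly the chain, the cycle, and the complete graph with one of the following removed: a matching (possibly empty), a path with two or three edges, or a cycle with three, four or five edges.
\end{cor}

\section{General fusion penalties}\label{sec:general}

Graphs are a small class of penalties. One might hope to avoid splits with hyperedges, hidden vertices or order statistics. We now allow all of these.

\subsection{Penalties that allow soft-thresholding}

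\begin{definition}
A \emph{fusion penalty} is a function
\[
J(\beta)=\int_{-\infty}^{\infty}F(\{i:\beta_i>t\})\,dt,
\]
where $F(\emptyset)=0$, $F(S)=F(V\sm S)$ and $F(S\cup T)+F(S\cap T)\le F(S)+F(T)$ for all $S,T\subseteq V$. It is \emph{connected} if $F(S)>0$ whenever $\emptyset\ne S\ne V$.
\end{definition}

So $J$ is the Lov\'asz extension of a symmetric submodular function. For $\TV_G$, the function $F$ is the cut function of $G$. If $J$ is not connected, \eqref{eq:loss} separates into smaller problems. This class is forced on us by the first of the two facts behind the one-dimensional algorithm.

\begin{prop}\label{prop:soft}
Let $J$ be a seminorm that vanishes on constants. Then $J$ is a fusion penalty if and only if, for all $y,\lambda_1,\lambda_2$, the minimizer of \eqref{eq:loss} is $P_{\lambda_2}y$ soft-thresholded at $\lambda_1$.
\end{prop}

\subsection{The classification}

We compare two numbers,
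\[
h(F)=\min_{0<|S|\le n/2}\frac{F(S)}{|S|},\qquad
\kappa(F)=\min_{E\ne\emptyset}\ \max_{X\subseteq E}\frac{F(X)}{|E|}.
\]
The first is the price per coordinate of the cheapest region. The second is a price per coordinate that the most irregular pattern must pay, wherever it is placed. Always $h\le3\kappa$. A penalty has a \emph{bottleneck} if $h$ is much smaller than $\kappa$; this is what lets it suppress noise while keeping regions apart. For the $N\times N$ grid, $\kappa$ is of order $1$ and $h$ is of order $1/N$. For the complete graph they are of the same order.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that every connected split-free fusion penalty satisfies at least one of the following.
\begin{enumerate}
\item[(a)] It has no bottleneck: $h(F)\ge\kappa(F)/(C\log^2n)$.
\item[(b)] It is the total variation of a cycle with constant weights.
\item[(c)] After relabeling the coordinates,
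\[
J(\beta)=J_1(\beta_1,\dots,\beta_p)+\sum_{i=p}^{q-1}a_i|\beta_i-\beta_{i+1}|+J_2(\beta_q,\dots,\beta_n),
\]
where $J_1,J_2$ are fusion penalties in at most ten variables each and $(a_i)$ is positive and concave. Moreover, $J$ is within a factor $C$ of the total variation of a concave chain.
\end{enumerate}
\end{thm}

No locality or regularity of $F$ is assumed. A single sufficiently cheap region forces all interactions, however small, to be those of a chain or cycle, apart from the two ends.

\subsection{Outline of the proof}

A fused set $K$ moves along the path at a speed equal to the force on it divided by $|K|$. If splits are impossible, everything that can become attached to a slow set has to move slowly as well. A bottleneck gives a cut whose two sides are both slow. The main step shows that any vertices on the boundary of such a cut can be moved to the other side, with both sides staying slow. If a boundary vertex had three neighbors, seven such moves would isolate a single vertex, and a single vertex is never slow. So boundary vertices have two neighbors. Sliding the cut then traces out a chain, and a separate argument bounds what is left at its ends.

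\subsection{Approximating a given graph}

The \emph{distortion} between $J$ and $\TV_G$ is the least $\alpha$ such that $c\,\TV_G\le J\le\alpha c\,\TV_G$ for some $c>0$. Let $\alpha(G)$ be its infimum over all split-free fusion penalties. Let $\alpha_0(G)$ be its infimum over the complete graph and the concave chains on $V$.

\begin{cor}\label{cor:approx}
Let $G$ be connected, and let $\Delta$ be the ratio of its largest to its smallest weighted degree. Then, with an absolute constant $C$,
\[
\frac{\alpha_0(G)}{C\Delta\log^2n}\le\alpha(G)\le\alpha_0(G).
\]
For the $N\times N$ grid, $N/(C\log^2N)\le\alpha(G)\le CN$.
\end{cor}

\section{Conclusion}\label{sec:concl}

The two facts behind the one-dimensional path algorithm come close to characterizing its penalty. A connected penalty that allows soft-thresholding, never splits and has a bottleneck is a one-dimensional Fused Lasso outside twenty coordinates. The splits seen on images are therefore not an artifact of the four-neighbor grid. They occur for every fusion penalty that resembles two-dimensional total variation.

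Some points remain open. We do not know whether the factor $\log^2n$ is needed; for graphs, Theorem \ref{thm:graphs} gives the dichotomy without it. Case (a) of Theorem \ref{thm:main} contains all functions of cardinality, and we have not described its members further. The constants $n_0$ and ten have not been optimized.

\appendix
\section*{Supplement}

We write $S+z$ for $S\cup\{z\}$ and $S-z$ for $S\sm\{z\}$, and identify $z$ with $\{z\}$. For a seminorm $J$, we use that $\beta=P_\lambda y$ if and only if $y-\beta\in\lambda\,\partial J(\beta)$, and that $\partial J(\beta)=\{g\in\partial J(0):\langle g,\beta\rangle=J(\beta)\}$.

\section{Proofs for weighted graphs}

\subsection{Proof of Theorem \ref{thm:edge}}

The elements of $\partial\TV_G(\beta)$ are the vectors $g_i=\sum_kw_{ik}s_{ik}$ with $s_{ik}=-s_{ki}\in[-1,1]$ and $s_{ik}=1$ if $\beta_i>\beta_k$.

(i)$\Rightarrow$(ii). Let $x=P_sy$, $\beta=P_tx$ and $x-\beta=tg$ with $g\in\partial\TV_G(\beta)$. Take an edge with $\beta_i>\beta_j$. For each other $k$ we have $s_{ik}=1$ or $s_{jk}=-1$, so
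\[
g_i-g_j=2w_{ij}+\sum_{k\ne i,j}(w_{ik}s_{ik}-w_{jk}s_{jk})\ge2w_{ij}-\sum_{k\ne i,j}|w_{ik}-w_{jk}|\ge0.
\]
Hence $x_i>x_j$. It follows that $\partial\TV_G(x)\subseteq\partial\TV_G(\beta)$, and so $y-\beta\in(s+t)\,\partial\TV_G(\beta)$.

(ii)$\Rightarrow$(iii). It suffices to show that $x_i=x_j$ on an edge implies $\beta_i=\beta_j$ for $\beta=P_tx$. Take $g\in\partial\TV_G(x)$ with $s_{ij}=0$. Then $x=P_1(x+g)$ and $\beta=P_{1+t}(x+g)$. Subtracting $\langle x-\beta,\beta\rangle=t\,\TV_G(\beta)$ from $\langle x+g-\beta,\beta\rangle=(1+t)\TV_G(\beta)$ gives $\langle g,\beta\rangle=\TV_G(\beta)$. This forces $\beta_i=\beta_j$.

(iii)$\Rightarrow$(iv). On an interval where the order of the coefficients is fixed, the value of a maximal connected fused set is affine in $\lambda$, and its intercept is the mean of $y$ on the set. For almost every $y$, disjoint sets have different means. So coefficients that agree on an interval are joined by fused edges.

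(iv)$\Rightarrow$(i). Apply Lemma \ref{lem:bach} below to $K=\{i,j\}$, $X=\{i\}$ and $S=\{k\ne i,j:w_{ik}>w_{jk}\}$. It gives $F(S+j)-F(S+i)\le2w_{ij}$, which is \eqref{eq:C}.\qed

\subsection{Proof of Theorem \ref{thm:graphs}}

Let $w_i$ be the $i$-th row of weights and $d_i$ its sum. For an edge $ij$, \eqref{eq:C} gives $\|w_i-w_j\|_1\le4w_{ij}$ and $d_i\le3d_j$.

\emph{Case 1: some vertex $o$ has $m>1240$ neighbors.} Put $d=d_o$. For distinct neighbors $i,k$ of $o$ we have $w_{ik}\ge w_{ok}-2w_{oi}$. Summing over $i$ gives $3d\ge d_k\ge mw_{ok}-2d$, so $w_{ok}\le5d/m$.

If $\|w_i-w_o\|_1\le bd/m$, then all entries of $w_i$ are at most $(b+5)d/m$, and each neighbor $k$ of $i$ has $\|w_k-w_o\|_1\le(5b+20)d/m$. At distances $1,2,3$ from $o$ we get $b=20,120,620$. So each vertex within distance three sends weight at least $d/2$ to the neighbors of $o$. Hence no vertex has distance three, and $nd/2\le3dm$.

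With $c=d/n$ we obtain $\|w_i-w_o\|_1\le720c$ and $|d_i-d|\le720c$ for all $i$. Summing the rows gives $\sum_k|d_k-nw_{ok}|\le720cn$. Thus $\sum_k|w_{ok}-c|\le1440c$, and (c) holds with $C=2160$.

\emph{Case 2: all vertices have at most $1240$ neighbors.} We first find a long path that avoids triangles. The argument is modeled on Laplacian comparison under curvature bounds (see \citet{MW19}). Let $o$ minimize $d_i$, put $d=d_o$, let $r_i$ be the number of edges on a shortest path from $o$ to $i$, and set $x_i=\sum_kw_{ik}(r_k-r_i)$. Then $x_o=d$ and $\sum_ix_i=0$. For an edge with $r_j=r_i+1$,
\[
x_j-x_i=-2w_{ij}+\sum_{k\ne i,j}\bigl[w_{jk}(r_k-r_j)-w_{ik}(r_k-r_i)\bigr].
\]
Each bracket is at most $|w_{ik}-w_{jk}|$. For a common neighbor $k$ it equals $-w_{ik}$ or $-w_{jk}$, which is smaller by at least $\max(w_{ik},w_{jk})$. Let $\tau$ be the sum of these maxima over common neighbors. Then $x_j-x_i\le-\tau$.

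If $ijk$ is a triangle, \eqref{eq:C} for $ik$ gives $w_{ij}\le3\tau$, and \eqref{eq:C} for $ij$ gives $d\le d_i\le3w_{ij}+\tau\le10\tau$. So $x_j\le d$ always, and $x_j\le-d$ if a shortest path from $o$ to $j$ has $20$ edges that lie in triangles. The latter holds for at most half of the vertices. For large $n$, some other vertex is at distance more than $2100$ from $o$. We get a path $v_0,\dots,v_{100}$ with no edge in a triangle.

Let $a_l$ be the weight of $v_{l-1}v_l$, and $e_l$ the total weight of the edges at $v_l$ off this path. By \eqref{eq:C}, $a_{l-1}+a_{l+1}+e_l\le2a_l$ for $1<l<100$. So $(a_l)$ is positive and concave. For $21\le l\le80$ this gives $a_{l\pm1}\ge0.95a_l$, whence $e_l\le0.1a_l$. But by \eqref{eq:C} any further edge at $v_l$ has weight at least $a_l/2$. So $v_{21},\dots,v_{80}$ have two neighbors each.

If $G$ is a cycle, concavity makes its weights constant. Otherwise extend to a maximal path of vertices with two neighbors. Let $t$ be an end of it, $u$ the next vertex and $w=w_{tu}$. By concavity, the other edge at $t$ has weight at least $0.95w$. By \eqref{eq:C}, the other edges at $u$ have total weight at most $1.05w$, and each has weight at least $w/2$. So $u$ is a leaf, or it has exactly two further neighbors $a,b$, with weights in $[0.5w,0.55w]$.

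In the second case, \eqref{eq:C} for $ua$ shows that $w_{ab}\ge0.4w$ and that any further edge $az$ has weight at most $0.1w$. As $z$ is not adjacent to $u$, such an edge would violate \eqref{eq:C}. The same holds for $b$, which gives (a).\qed

\subsection{Proof of Corollary \ref{cor:list}}

With unit weights, a triangle at the end of a long chain violates \eqref{eq:C}. In case (c) the complement of $G$ has bounded degree. Condition \eqref{eq:C} says that any two nonadjacent vertices of the complement have neighborhoods differing in at most two vertices. So two vertices at distance at least three in the complement have degrees summing to at most two. For large $n$ all degrees are therefore at most two, and every non-isolated vertex is within distance two of each vertex of degree two. This leaves the stated graphs, and each of them satisfies \eqref{eq:C}.\qed

\section{Proofs for general fusion penalties}

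\subsection{Proof of Proposition \ref{prop:soft}}

That fusion penalties allow soft-thresholding is Proposition 5 of \citet{Bac11}. Conversely, let $g\in\partial J(x)$ and $y=x+g$, so that $x=P_1y$. Let $u$ be $x$ soft-thresholded at $t$. Optimality of $u$ gives $\langle y-u,u\rangle=t\|u\|_1+J(u)$, while $\langle x-u,u\rangle=t\|u\|_1$. So $g\in\partial J(u)$.

Adding constants to $x$ and taking $t$ large, we find that $g$ is a subgradient at $\max(x,c)$ and at $\min(x,c)$ for every $c$. Applying these two truncations in turn, it is a subgradient at $\one_S$ for every level set $S$ of $x$. So $J(x)=\langle g,x\rangle=\int F(\{x>t\})\,dt$ with $F(S)=J(\one_S)$. This $F$ is symmetric, and $F(S\cup T)+F(S\cap T)=J(\one_S+\one_T)\le F(S)+F(T)$.\qed

\subsection{Sets of fused variables}

For disjoint sets write
\[
F(X\mid S)=F(S\cup X)-F(S),\qquad I(X;Y\mid S)=F(X\mid S)-F(X\mid S\cup Y),
\]
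and omit $S$ when it is empty. Say that $i,j\in T$ are \emph{linked in $T$ given $S$} if $I(i;j\mid S\cup U)>0$ for some $U\subseteq T-i-j$. The \emph{components of $T$ given $S$} are the components of this graph, and $T$ is \emph{connected given $S$} if there is only one. When $S$ is not mentioned it is empty. Let $H$ be the graph of links in $V$. From now on neighbors and degrees refer to $H$, and $\Gamma(A)$ is the set of neighbors of $A$ outside $A$.

We use the following elementary facts; see \citet{Fuj05} for background.
\begin{enumerate}
\item[(F1)] $F(X\mid S)$ decreases in $S$. The quantity $I$ is nonnegative, symmetric in $X,Y$, and satisfies $I(X;Y\cup Y'\mid S)=I(X;Y\mid S)+I(X;Y'\mid S\cup Y)$. So it increases in $X$ and $Y$, and it is positive exactly when some $i\in X$ and $j\in Y$ are linked in $X\cup Y$ given $S$.
\item[(F2)] Consequently $F(\cdot\mid S)$ is additive over the components of $T$ given $S$. Each component is connected, and each connected subset of $T$ lies in one component.
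\item[(F3)] If $X,S,R$ partition $V$, then $F(X\mid S)=-F(X\mid R)$, that is, $I(X;S)+I(X;R)=2F(X)$. Hence $I(X;Y\mid S)\le2F(X)$ always. If $X,Y,S,R$ partition $V$, then $I(X;Y\mid S)=I(X;Y\mid R)$.
\item[(F4)] The difference $I(i;j\mid U+k)-I(i;j\mid U)$ is symmetric in $i,j,k$. So $I(i;j\mid U)$ depends only on which common neighbors of $i$ and $j$ lie in $U$.
\end{enumerate}

Our first lemma shows that the sufficient condition in Proposition 4 of \citet{Bac11} is necessary. It is the only place where the solution path is used.

\begin{lem}\label{lem:bach}
Let $J$ be split-free and let $K$ be connected given $S$. Then
\[
F(X\mid S)\ge\frac{|X|}{|K|}F(K\mid S)\qquad\text{for all }X\subseteq K.
\]
\end{lem}

\begin{proof}
Let $f=F(\cdot\mid S)$ on $K$, and write $g(X)=\sum_{i\in X}g_i$. A base of $f$ is a vector with $g(X)\le f(X)$ for all $X$ and $g(K)=f(K)$. For $\emptyset\ne X\subsetneq K$, a greedy base has $g(X)=f(K)-f(K\sm X)<f(X)$. Averaging gives a base $g$ for which all these inequalities are strict.

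Take $y$ close to $g$ on $K$, close to $M$ on $S$ and close to $-M$ elsewhere. We have $|\beta_i-y_i|\le\lambda F(i)$. So for $\lambda$ bounded and $M$ large the three groups stay ordered, and $\beta_K$ solves the problem for $y_K$ with the Lov\'asz extension of $f$ as penalty. The subdifferential of this extension at a constant is the set of bases. Hence $\beta_K$ is constant exactly when
\[
y(X)-\frac{|X|}{|K|}y(K)\le\lambda\Bigl(f(X)-\frac{|X|}{|K|}f(K)\Bigr)\qquad\text{for all }X\subseteq K.
\]
This holds for $\lambda$ near $1$. If some bracket were negative, it would fail at a fixed larger $\lambda$. There would then be a split for an open set of data.
\end{proof}

\subsection{Slow sets}

Until the end of the proof of Theorem \ref{thm:main}, $J$ is connected and split-free. Then $H$ is connected. We scale $F$ so that $\kappa=1$:
\begin{equation}\label{eq:kappa}
\text{every }E\subseteq V\text{ has a subset }X\text{ with }F(X)\ge|E|.
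\end{equation}
In particular $F(i)\ge1$ for all $i$. We need one more elementary fact.
\begin{enumerate}
\item[(F5)] Let $U\ne\emptyset$ and let $K$ be a component of $V\sm U$. For $X\subseteq K$,
\[
F(X\mid U)=F(K\sm X)-F(K)=F(X\mid V\sm K).
\]
Also $I(U;\cdot)$ is additive over the components of $V\sm U$, and every component of $V\sm K$ meets $U$.
\end{enumerate}
The first two claims follow from symmetry and (F2). The last holds because each other component $K'$ of $V\sm U$ has $I(U;K')=2F(K')>0$.

\begin{definition}
A set $A$ is \emph{$L$-slow} if each of its components $K$ has $F(K)\le|K|/L$. It is \emph{$L$-flat} if $A$ and $V\sm A$ are both nonempty and $L$-slow.
\end{definition}

By Lemma \ref{lem:bach} and additivity, $A$ is $L$-slow if and only if
\begin{equation}\label{eq:slow}
F(X\mid A\sm X)\le|X|/L\qquad\text{for all }X\subseteq A.
\end{equation}

\begin{lem}\label{lem:slow}
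Let $A\subseteq T$ be $L$-slow, and let $K$ be a component of $T$ given $S$ that meets $A$. Then $|F(K\mid S)|\le|K|/L$. In particular, $T$ is $L$-slow if all its components meet $A$.
\end{lem}

\begin{proof}
With $X=K\cap A$, Lemma \ref{lem:bach} and additivity give
\[
\frac{|X|}{|K|}F(K\mid S)\le F(X\mid S)=F(X\mid S\cup(A\sm X))\le F(X\mid A\sm X)\le\frac{|X|}{L}.
\]
By (F3), $T$ has the same components given $R=V\sm(S\cup T)$, and $F(K\mid R)=-F(K\mid S)$. The same bound for $R$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:witness}
Let $A$ be $L$-slow with $L\ge4$, and let $I(A;z\mid S)>0$. Then there is a set $W$ with $z\in W\subseteq S+z$, called a \emph{witness}, such that
\begin{enumerate}
\item[(a)] every component of $A\cup W$ meets $A$, so $A\cup W$ is $L$-slow;
\item[(b)] $F(X)\le F(Y)+|Y|/L$ for all $X\subseteq Y\subseteq W$;
\item[(c)] $|W\cap K|\le2I(V\sm K;W\cap K)\le4F(K)$ for all $K\subseteq V\sm A$.
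\end{enumerate}
\end{lem}

\begin{proof}
Take a minimal $S_0\subseteq S$ with $I(A;z\mid S_0)>0$ and put $W=S_0+z$. For $j\in S_0$,
\[
I(A;j\mid W-j)-I(A;j\mid S_0-j)=I(A;z\mid S_0)-I(A;z\mid S_0-j)>0.
\]
So $I(A;j\mid W-j)>0$ for all $j\in W$. Hence, for any $X\subseteq W$, each $j\in W\sm X$ is linked to $A$ in $A\cup(W\sm X)$ given $X$. Taking $X=\emptyset$ gives (a). For general $X$, Lemmas \ref{lem:bach} and \ref{lem:slow} give $F(Y\sm X\mid X)\ge-|Y\sm X|/L$, and (b) follows.

For (c) put $Y=W\cap K$. By (b) and \eqref{eq:kappa}, $F(Y)\ge(1-1/L)|Y|$. By (a), $F(Y\mid V\sm K)\le F(Y\mid A\cup(W\sm Y))\le|Y|/L$. Subtracting, $I(V\sm K;Y)\ge|Y|/2$. The last inequality in (c) is (F3).
\end{proof}

As a first consequence,
\begin{equation}\label{eq:mincut}
F(Z)\ge1/4\qquad\text{for }\emptyset\ne Z\ne V.
\end{equation}
Otherwise $Z$ is $4$-slow, and a witness for a vertex of $\Gamma(Z)$ contradicts (c) with $K=V\sm Z$.

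A \emph{block} of $A$ is a minimal set $E\subseteq V\sm A$ with $I(A;E)>0$. By (F5) it lies in one component of $V\sm A$. Suppose $A$ is $L$-slow with $L\ge4$. Applying Lemma \ref{lem:witness} to $z\in E$ and $S=E-z$ shows, by minimality, that $E$ is itself a witness. So $A\cup E$ is $L$-slow, and for $\emptyset\ne X\subseteq E$,
\begin{equation}\label{eq:block}
|E|/2\le I(A;E)=I(A;X\mid E\sm X)\le2F(X).
\end{equation}

\subsection{Moving a flat cut}

When a slow set grows, its complement may fall into pieces. The next lemma shows that the pieces stay slow. Put $\Lambda=32(1+\ln n)$.

\begin{lem}\label{lem:cascade}
Let $A$ be $L$-flat with $L>\Lambda$. Let $A=U_0\subseteq\dots\subseteq U_m$ be $L$-slow, and let $K_0\supseteq\dots\supseteq K_m$, where $K_l$ is a component of $V\sm U_l$. Suppose that for $1\le l\le m$,
\[
|U_l\cap K_{l-1}|\le8F(K_l)\qquad\text{and}\qquad|U_m\cap K_l|\le8F(K_l).
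\]
Then $K_m$ is $(L-\Lambda)$-flat.
\end{lem}

\begin{proof}
The set $V\sm K_m$ is $L$-slow by (F5) and Lemma \ref{lem:slow}. Put $Y_l=U_l\cap K_{l-1}$, $s_l=|Y_l|$ and $t_l=s_l+\dots+s_m$. The $Y_l$ are disjoint and $Y_{l+1},\dots,Y_m\subseteq U_m\cap K_l$, so $t_l\le16F(K_l)$. Define $L_0=L$ and $L_l=L_{l-1}-2s_l/F(K_l)$. Then
\[
L-L_m\le32\sum_{l:\,s_l>0}\frac{s_l}{t_l}\le32\sum_{t=1}^n\frac1t\le\Lambda.
\]
We show by induction that $K_l$ is $L_l$-slow. This holds for $l=0$. Since $U_l$ is $L$-slow,
\[
F(K_{l-1}\sm Y_l)-F(K_{l-1})=F(Y_l\mid V\sm K_{l-1})\le F(Y_l\mid U_l\sm Y_l)\le s_l/L.
\]
Now $K_l$ is a component of $K_{l-1}\sm Y_l$. Using \eqref{eq:slow} for $K_{l-1}$, we get
\[
F(K_l)=F(K_{l-1}\sm Y_l)-F(K_{l-1}\sm(Y_l\cup K_l))\le\frac{2s_l+|K_l|}{L_{l-1}}.
\]
This rearranges to $|K_l|\ge L_lF(K_l)$.
\end{proof}

The next two lemmas use (F3) to produce two witnesses that share only one vertex. This is an analogue of a basic property of blocking families (see \citet{EF70}). Put $r=\lceil\log_2n\rceil$.

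\begin{lem}\label{lem:single}
Every block of an $(r+1)\Lambda$-flat set is a single vertex.
\end{lem}

\begin{proof}
We prove the following: if $L\ge2\Lambda$ and an $L$-flat set $A$ has a block $E$ of size $k\ge2$, then some $(L-\Lambda)$-flat set has a block of size greater than $2k$. Applying this $r$ times would give a block with more than $n$ vertices.

Fix $z\in E$. By (F3), $I(A;z\mid V\sm(A\cup E))=I(A;z\mid E-z)>0$. So there is a witness $W$ with $W\cap E=\{z\}$. Starting from $U_0=A$, obtain $U_{l+1}$ by adding to $U_l$ one of its blocks that lies in $W$. By Lemma \ref{lem:witness}(a) this is possible until all of $W$ has been added. Each $U_l$ is $L$-slow.

Suppose that $E$ is a block of each of $U_0,\dots,U_l$. Let $K_i$ be the component of $V\sm U_i$ that contains $E$, and suppose that $|U_i\cap K_{i-1}|\le2k$ for $1\le i\le l$. Both suppositions hold for $l=0$. By \eqref{eq:block}, $2F(K_i)\ge I(A;E)\ge k/2$. Together with Lemma \ref{lem:witness}(c), this lets us apply Lemma \ref{lem:cascade}. So $K_l$ is $(L-\Lambda)$-flat.

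Let $E'=U_{l+1}\sm U_l$ be the next block. If $E'$ lies outside $K_l$, both suppositions persist by (F5). If $E'\subseteq K_l$, then $E'$ is a block of the flat set $V\sm K_l$, and we are done unless $|E'|\le2k$.

In that remaining case, we claim that $E$ is a block of $U_{l+1}$. If not, let $X=\{z\}$ when $z\in E'$, and otherwise let $X\subsetneq E$ be a block of $U_{l+1}$. In both cases $U_l\cup E'\cup X$ and $U_l\cup E$ are $L$-slow, and their intersection is $U_l\cup X$. Submodularity, \eqref{eq:slow} and (F5) give
\[
F(X\mid U_l)\le F(E\mid U_l)+F(E'\cup X\mid U_l)-F(E\cup E'\mid U_l)\le\frac{k}{L}+\frac{3k}{L}+\frac{3k}{L-\Lambda}<\frac k4.
\]
But $X$ is a nonempty proper subset of a block of $U_l$, so $F(X\mid U_l)=F(X)\ge k/4$. This proves the claim.

Thus the suppositions persist until a block of size greater than $2k$ is found. They cannot persist to the end, since $z$ is eventually added.
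\end{proof}

\begin{lem}\label{lem:move}
Let $A$ be $L$-flat with $L\ge(r+2)\Lambda$. Then $I(A;z)>0$ for all $z\in\Gamma(A)$, and $A\cup X$ is $(L-\Lambda)$-flat for every $X\subseteq\Gamma(A)$.
\end{lem}

\begin{proof}
Suppose that $z\in\Gamma(A)$ and $I(A;z)=0$. We have $I(A;z\mid S)>0$ for some $S$, and by (F3) also for $V\sm(A\cup S\cup\{z\})$ in place of $S$. So there are witnesses $W,W'$ with $W\cap W'=\{z\}$.

Start with $U=A$. As long as possible, add to $U$ a vertex $j\in W\cup W'$ with $I(U;j)>0$ and $I(U+j;z)=0$. All these sets are $L$-slow. Let $K$ be the component of $V\sm U$ containing $z$ at the end. By Lemma \ref{lem:cascade}, whose hypotheses follow from \eqref{eq:mincut} and Lemma \ref{lem:witness}(c), $K$ is $(L-\Lambda)$-flat.

By Lemma \ref{lem:witness}(c), each of $W\cap K$ and $W'\cap K$ contains a block of $V\sm K$. By Lemma \ref{lem:single} these are single vertices $j$ and $j'$. By (F5), $I(U;j)$ and $I(U;j')$ are positive, so $j,j',z$ are distinct. As the process has stopped, $I(U+j;z)$ and $I(U+j';z)$ are positive. Hence $U+j+z$ and $U+j'+z$ are $L$-slow, and
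\[
1\le F(z)=F(z\mid U)\le F(\{j,z\}\mid U)+F(\{j',z\}\mid U)-F(\{j,j',z\}\mid U)\le\frac7{L-\Lambda}.
\]
This contradiction proves the first claim.

It follows that $A\cup Y$ is $L$-slow for all $Y\subseteq\Gamma(A)$. For $K\subseteq V\sm A$ and $Y\subseteq X\cap K$,
\[
F(Y)=I(V\sm K;Y)+F(Y\mid V\sm K)\le2F(K)+|Y|/L.
\]
By \eqref{eq:kappa}, $|X\cap K|\le4F(K)$. Taking $K=V\sm A$ shows that $A\cup X\ne V$. Now add the vertices of $X$ one at a time, and apply Lemma \ref{lem:cascade} to each component of $V\sm(A\cup X)$.
\end{proof}

\begin{lem}\label{lem:two}
Put $L_*=(r+9)\Lambda$. If $A$ is $L_*$-flat, then every $z\in\Gamma(A)$ has exactly two neighbors, one in $A$ and one outside.
\end{lem}

\begin{proof}
By Lemma \ref{lem:move}, applied to a set or its complement, we may seven times move vertices from one side to the other, provided that each has a neighbor on the other side. The result is still $\Lambda$-flat. In a $\Lambda$-flat cut every vertex $i$ has a neighbor on its own side, since otherwise it would be a component with $F(i)\le1/\Lambda<1$.

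So $z$ has neighbors $a\in A$ and $c\notin A$. Suppose that it has a third neighbor $b$. Make the following moves, skipping any that change nothing. Put $z$ into $A$, then $b$, then all neighbors of $b$ other than $c$. Take $z$ out, which is allowed because $c$ is outside, and then take $b$ out. Put $z$ back, which is allowed because $a$ is inside, and then put $c$ in. Now $b$ is outside and all its neighbors are inside, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $L=300L_*$, which is $O(\log^2n)$. We assume $h(F)\le1/L$ and prove (b) or (c). By \eqref{eq:mincut}, $n\ge L/2$.

\emph{Step 1: a long path.} A set attaining $h$ has an $L$-slow component $Q$. Since $|V\sm Q|\ge|Q|\ge LF(V\sm Q)$, the set $V\sm Q$ has an $L$-slow component $B$. By (F5) and Lemma \ref{lem:slow}, $A=V\sm B$ is connected and $L$-slow too. Take neighbors $v_0\in A$ and $v_1\in B$.

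Suppose that $B_t=B\sm\{v_1,\dots,v_t\}$ is connected, that $V\sm B_t$ is $L$-slow, and that $v_{t+1}\in B_t$ is a neighbor of $v_t$. Then
\begin{equation}\label{eq:slide}
F(B_t)\le F(B)+t/L\le2|B|/L.
\end{equation}
If $|B_t|\ge|B|/150$, it follows that $B_t$ is $L_*$-flat. By Lemma \ref{lem:two}, $v_{t+1}$ has exactly one further neighbor $v_{t+2}$, and it lies in $B_t$. By (F4), removing $v_{t+1}$ affects no other link in $B_t$, so $B_{t+1}$ is connected. By Lemmas \ref{lem:move} and \ref{lem:slow}, its complement is $L$-slow.

Continue in this way, and do the same inside $A$, starting at $v_0$. We obtain a path of at least $149n/150$ vertices of degree two.

\emph{Step 2: the penalty along the path.} Let $P=V$ if $H$ is a cycle, and otherwise let $P$ be the maximal path of vertices of degree two that extends this one. No edge $ij$ meeting $P$ lies in a triangle. By (F4), $I(i;j\mid U)$ is a positive constant $2w_{ij}$. Subtract from $F$ the cut function of these weighted edges. In the remainder $F'$, the increment of a vertex of $P$ is constant, and it is zero by symmetry. Hence
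\begin{equation}\label{eq:decomp}
F(S)=\sum_{ij\text{ meeting }P}w_{ij}|\one_S(i)-\one_S(j)|+F'(S\sm P),
\end{equation}
with $F'$ symmetric and submodular on $V\sm P$. As in the proof of Theorem \ref{thm:edge}, \eqref{eq:C} holds on the edges inside $P$, so the weights are concave. If $H$ is a cycle they are constant, which is (b).

Otherwise let $u,u'$ be the vertices adjacent to the two ends of $P$. Neither has degree two. By \eqref{eq:slide} and \eqref{eq:decomp}, the edges traversed in Step 1 have weight at most $2n/L$. They include the middle edge of $P$, so by concavity all weights are at most $6n/L$.

Suppose that $u$ and $u'$ lie in the same component of $V\sm P$. Let $A'$ be the half of $P$ next to $u$. Then $A'$ and its complement are connected, each has at least $n/3$ vertices, and $F(A')\le12n/L$. So $A'$ is $L_*$-flat, and $u$ has degree two by Lemma \ref{lem:two}, a contradiction.

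Hence $V\sm P$ has two components, one containing $u$ and one containing $u'$. The function $F'$ is a sum of symmetric submodular functions on the two. This gives the formula in (c), apart from the bound on their sizes.

\emph{Step 3: the ends are small.} Let $K$ be the component containing $u$, let $F_1$ be its summand, and put $k=|K|$. This step does not use \eqref{eq:kappa}, so we rescale to give the edge from $u$ to $P$ weight $1$. For $X\subseteq K$, $F(X)$ equals $F_1(X)+1$ if $u\in X$ and $F_1(X)$ otherwise.

Both $K$ and $V\sm K$ are connected, $F(K)=1$, and $k/(n-k)\le\varepsilon=1/100$. For $u\in W\subseteq K$, Lemma \ref{lem:bach} applied to $K$ and to $(V\sm K)\cup W$ gives
\begin{equation}\label{eq:end}
F_1(W)=F_1(K\sm W)\ge1-\frac{|W|}{k},\qquad F_1(W)\le1+\varepsilon\ \text{ if $W$ is connected}.
\end{equation}
Put $d=F_1(u)\ge1-1/k$ and $\iota(X)=I(u;X)$ for $X\subseteq K-u$. By (F3) for $F_1$, the values of $\iota$ on complementary subsets of $K-u$ sum to $2d$. Suppose that $k\ge11$.

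First assume that $\iota$ is positive on two complementary sets $X,X'$. Let $W,W'$ be the components of $u$ in $X+u$ and $X'+u$. Each has at least two vertices. By Lemma \ref{lem:bach} and \eqref{eq:end},
\[
\iota(X)=F(u)+F(W-u)-F(W)\ge d+1-\frac{F(W)}{|W|}\ge d+1-\frac{2+\varepsilon}{|W|}.
\]
Adding the same bound for $X'$ gives $1/|W|+1/|W'|>5/6$. So $W=\{u,j\}$ and $W'=\{u,j'\}$. Repeating this with $X=\{j\}$ shows that $\{u,j'\}$ is a component of $K-j$. Therefore
\[
F_1(j)=F_1(K-j)=F_1(\{u,j'\})+F_1(K\sm\{u,j,j'\})\ge2-5/k,
\]
and $\iota(j)\ge d+1-5/k-\varepsilon>d$. Likewise $\iota(j')>d$, which is impossible.

So $\iota$ takes only the values $0$ and $2d$. Let $\mathcal M$ be the family of minimal sets on which it is positive. Any two members intersect. If $\{j\}\in\mathcal M$, then $\iota(X)$ depends only on whether $j\in X$, and $u$ has degree two. So all members have at least two vertices.

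Take distinct $E_1,E_2\in\mathcal M$ and put $X=E_1\cap E_2$. Then $\iota(X)=0$ and $2d=I(u;X\mid E_1\sm X)\le2F(X)$, so $F_1(X+u)\ge2d$. The sets $E_i+u$ are connected. Submodularity and \eqref{eq:end} give $F_1((E_1\cup E_2)+u)\le2\varepsilon+2/k$. By \eqref{eq:end} again, at most $2\varepsilon k+2$ vertices of $K-u$ lie outside $E_1\cup E_2$.

Let $E$ be a largest member of $\mathcal M$. For $z\in E$ we have $\iota(E-z)=0$, so some $E_z\in\mathcal M$ has $E_z\cap E=\{z\}$. The last bound, applied to $E_z,E_{z'}$ with $z\ne z'$, gives $|E|\le2\varepsilon k+4$. Applied to $E,E_z$ it gives
\[
k\le2|E|+2\varepsilon k+2\le6\varepsilon k+10,
\]
contradicting $k\ge11$. So $k\le10$, and the same holds at the other end.

\emph{Step 4: comparison with a chain.} Keep the scaling of Step 3. By \eqref{eq:end}, $F_1\ge1/10$ on the nonempty proper subsets of $K$. For an upper bound, grow $V\sm K$ to $V$ by adding blocks. Every intermediate set is connected and has $F\le1+\varepsilon$, so each block $E$ has $F(E)\le2+2\varepsilon$. By Lemma \ref{lem:witness}(b), rescaled, $F(i)\le2+3\varepsilon$ for all $i\in K$. Thus $F_1\le30$.

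Order $K$ with $u$ last, and replace $F_1$ by a chain with weights $1/k,\dots,(k-1)/k$. This changes $F$ by at most a constant factor. The next weight is $1$. The one after it is at most $(k+1)/k$, by Lemma \ref{lem:bach} applied to $K$ together with the first vertex of $P$. Doing the same at the other end therefore produces a concave chain.\qed

\subsection{Proof of Corollary \ref{cor:approx}}

The upper bound follows from Theorem \ref{thm:edge}. For the lower bound, let $F_G$ be the cut function of $G$, scaled so that the smallest weighted degree is $1$. Suppose that $F_G\le F\le\alpha F_G$ for a split-free $F$. A uniformly random subset of $E$ cuts each edge meeting $E$ with probability $1/2$, so $\kappa(F)\ge1/4$.

In case (a) of Theorem \ref{thm:main}, all $S$ with $|S|\le n/2$ satisfy
\[
\frac{|S|}{4C\alpha\log^2n}\le F_G(S)\le\Delta|S|.
\]
So the complete graph has distortion $O(\alpha\Delta\log^2n)$. In cases (b) and (c) a concave chain has distortion $O(\alpha)$, since deleting an edge of the cycle changes cuts by a factor of at most two.

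In the unweighted $N\times N$ grid, $\min(2\sqrt{|S|},N)\le F_G(S)\le4|S|$ for $|S|\le N^2/2$, by \citet{BL91}. So the complete graph has distortion $O(N)$. Comparing a single vertex with half of the grid shows that this order is exact. Any chain that dominates the grid has a middle edge of weight at least $N$, while its endpoints have degree at most $4$ in the grid. Its distortion is therefore at least $N/4$. Hence $\alpha_0(G)$ is of order $N$.\qed

\begin{thebibliography}{99}
\small
\bibitem[Bach(2011)]{Bac11} F. Bach. Shaping level sets with submodular functions. \emph{Advances in Neural Information Processing Systems} 24, 2011. arXiv:1012.1501.
\bibitem[Bento et al.(2018)]{Ben18} J. Bento, R. Furmaniak and S. Ray. On the complexity of the weighted fused lasso. arXiv:1801.04987, 2018.
\bibitem[Bollob\'as and Leader(1991)]{BL91} B. Bollob\'as and I. Leader. Edge-isoperimetric inequalities in the grid. \emph{Combinatorica} 11, 1991.
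\bibitem[Brezis(1973)]{Bre73} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem[Burger et al.(2016)]{Bur16} M. Burger, G. Gilboa, M. Moeller, L. Eckardt and D. Cremers. Spectral decompositions using one-homogeneous functionals. \emph{SIAM J. Imaging Sci.} 9, 2016.
\bibitem[Chiquet et al.(2017)]{Chi17} J. Chiquet, P. Gutierrez and G. Rigaill. Fast tree inference with weighted fusion penalties. \emph{J. Comput. Graph. Statist.} 26, 2017. arXiv:1407.5915.
\bibitem[Edmonds and Fulkerson(1970)]{EF70} J. Edmonds and D. R. Fulkerson. Bottleneck extrema. \emph{J. Combin. Theory} 8, 1970.
\bibitem[Friedman et al.(2007)]{Fri07} J. Friedman, T. Hastie, H. H\"ofling and R. Tibshirani. Pathwise coordinate optimization. \emph{Ann. Appl. Stat.} 1, 2007.
\bibitem[Fujishige(2005)]{Fuj05} S. Fujishige. \emph{Submodular Functions and Optimization}, 2nd edition. Elsevier, 2005.
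\bibitem[Hocking et al.(2011)]{Hoc11} T. Hocking, A. Joulin, F. Bach and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. \emph{ICML}, 2011.
\bibitem[Hoefling(2010)]{Hoe10} H. Hoefling. A path algorithm for the Fused Lasso Signal Approximator. \emph{J. Comput. Graph. Statist.} 19, 2010. arXiv:0910.0526.
\bibitem[Kirisits et al.(2019)]{Kir19} C. Kirisits, O. Scherzer and E. Setterqvist. Invariant $\varphi$-minimal sets and total variation denoising on graphs. \emph{SIAM J. Imaging Sci.} 12, 2019. arXiv:1807.10514.
\bibitem[Minami(2020)]{Min20} K. Minami. Estimating piecewise monotone signals. \emph{Electron. J. Stat.} 14, 2020. arXiv:1905.01840.
\bibitem[M\"unch and Wojciechowski(2019)]{MW19} F. M\"unch and R. Wojciechowski. Ollivier Ricci curvature for general graph Laplacians: heat equation, Laplacian comparison, non-explosion and diameter bounds. \emph{Adv. Math.} 356, 2019.
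\bibitem[Tibshirani et al.(2005)]{Tib05} R. Tibshirani, M. Saunders, S. Rosset, J. Zhu and K. Knight. Sparsity and smoothness via the fused lasso. \emph{J. R. Stat. Soc. B} 67, 2005.
\bibitem[Tibshirani and Taylor(2011)]{TT11} R. J. Tibshirani and J. Taylor. The solution path of the generalized lasso. \emph{Ann. Statist.} 39, 2011. arXiv:1005.1971.
\end{thebibliography}

\end{document}
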